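# How Far Is MaskGIT from Choose-Then-Sample? Optimal Rates for the Moment Sampler and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

The MaskGIT sampler draws a token at each of $N$ masked positions and keeps $k$ of them according to their noisy confidence. Hayakawa et al. (2026) showed that, when $N\gg k^2$, it is close to the *moment sampler*, a choose-then-sample (CTS) algorithm that selects positions before drawing tokens. This paper determines how accurate such a reformulation can be. For a vocabulary $\mathcal S$ and Gumbel temperature $\alpha$, we bound the total variation error of the moment sampler by $k^{3/2}|\mathcal S|^{1/\alpha}/N$. No CTS algorithm that samples tokens at a common temperature has a better worst-case rate. We then give a CTS algorithm with error $O((k|\mathcal S|^{1/\alpha}/N)^2)$ and prove that this rate is optimal among all CTS algorithms. For fixed $\alpha$ and $\mathcal S$, MaskGIT therefore has an asymptotically equivalent CTS form as soon as $N\gg k$, and this condition cannot be removed. Both upper bounds extend over many rounds with no dependence on the sequence length.

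## 1 Introduction

Masked diffusion models generate images and text by filling in masked tokens over several rounds. A widely used rule for deciding which tokens to fill in comes from MaskGIT (Chang et al., 2022). It proposes a token everywhere and keeps the proposals that look most probable. Because the selection depends on the proposals, the retained tokens do not follow the model's predictions.

Hayakawa et al. (2026) explained this effect by comparing MaskGIT with their moment sampler, which first selects positions and then samples at a lowered temperature. Write $K:=|\mathcal S|^{1/\alpha}$. Their main theorem states that

$$
d_{\rm TV}(p_{\rm moment},p_{\rm MaskGIT})\le 5\sqrt{\frac{k^2K}{N}}\left(1+\sqrt{\log^+\frac{N}{k^2K}}\right).\tag{1}
$$

They also observed close empirical agreement outside the range where (1) is informative. More recently, He et al. (2026) found that the temperature description deteriorates when many positions are unmasked at once. They proposed a "finite-gate" approximation to the law of a single retained token and assessed its accuracy numerically. Two questions remain: (i) what is the true error of the moment sampler, and (ii) how close can any CTS algorithm come to MaskGIT?

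We answer both questions, up to constants depending only on $\alpha$. Our contributions are as follows:

- In Section 3, we replace the right-hand side of (1) by $k^{3/2}K/N$, for the same samplers and with no extra assumption (Theorem 2).
- In Section 4.1, we combine a finite-gate token law with a matching index selection. The resulting CTS algorithm reproduces the joint law of the unmasked positions and tokens with error at most $11((k+1)K/N)^2$ (Theorem 3).
- In Sections 4.2 and 4.3, we prove lower bounds matching both rates (Theorem 4) and extend the upper bounds to many rounds (Corollary 5).

The table lists the worst-case errors for fixed $\alpha$ and $2\le k\le N/4$, with all rates truncated at $1$.

| Sampler | Error | Small when |
|---|---|---|
| Moment sampler, bound (1) | $\tilde O(k\sqrt{K/N})$ | $k\ll (N/K)^{1/2}$ |
| Moment sampler, or the best temperature CTS algorithm | $\Theta(k^{3/2}K/N)$ | $k\ll (N/K)^{2/3}$ |
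| Gated moment sampler, or the best CTS algorithm | $\Theta((kK/N)^2)$ | $k\ll N/K$ |

## 2 Preliminaries

Let $p_1,\dots,p_N$ be probability distributions on a finite set $\mathcal S$, representing the model's predictions at the masked positions $[N]=\{1,\dots,N\}$. Fix $k\in[N]$ and $\alpha>0$, and put $\beta:=1+1/\alpha$. The operator $\operatorname{argtop}k$ lists the indices of the $k$ largest values, largest first. Throughout, $\xi_1,\dots,\xi_N$ are independent standard Gumbel variables.

### 2.1 MaskGIT and moment samplers

One round of MaskGIT consists of two steps:

- **(MG1)** Draw $x_i\sim p_i$ independently for all $i\in[N]$.
- **(MG2)** Output $(i_1,\dots,i_k)=\operatorname{argtop}k_i\{\log p_i(x_i)+\alpha\xi_i\}$ and the tokens at these positions.

Define $m_i:=\sum_x p_i(x)^\beta$ and $M:=\sum_i m_i$. Convexity gives $1/K\le m_i\le1$, so $M\ge N/K$. The moment sampler reverses the two steps:

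- **(MM1)** Select $(i_1,\dots,i_k)=\operatorname{argtop}k_i\{\log m_i+\xi_i\}$.
- **(MM2)** At each selected position $i$, draw a token independently from $p_i^\beta/m_i$.

As in (1), $p_{\rm MaskGIT}$ and $p_{\rm moment}$ are the laws of the *ordered* indices together with their tokens.

### 2.2 Choose-then-sample algorithms

The next round of generation sees only the set $J=\{i_1,\dots,i_k\}$ and the tokens $\boldsymbol x_J$. We use a capital letter, as in $P_{\rm MaskGIT}$, for the law of $(J,\boldsymbol x_J)$. Forgetting the order cannot increase the total variation distance.

A *CTS algorithm* draws a $k$-element set $J$ and then draws the tokens at $j\in J$ independently. The law of $J$ is arbitrary, and the token laws may depend on $j$, $J$ and all the inputs.

We call it a *temperature CTS algorithm* if the token law at $j$ is proportional to $p_j^\gamma$, where $\gamma>0$ may depend on the inputs but not on $j$ or $J$. This subclass is the one formalized by Hayakawa et al. (2026), and it contains the moment sampler.

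## 3 Sharp analysis of the moment sampler

The proof of (1) uses concentration of the normalizing sums in Gumbel-top-$k$ sampling. We work instead with the classical representation by exponential clocks (see Pitman & Tran, 2015, Section 3).

**Setting 1 (Race).** For each $i\in[N]$, we have a law $p_i$ on $\mathcal S$ and a weight function $w_i$ with values in $(0,1]$ on the support of $p_i$. Draw $x_i\sim p_i$ and $e_i\sim{\rm Exp}(1)$, all independently, and let $W_i:=w_i(x_i)$. Clock $i$ rings at time $e_i/W_i$. The output is the first $k$ clocks to ring, with their tokens. We write

$$
m_i:=\mathbb E W_i,\qquad \varphi_i(t):=\mathbb E e^{-tW_i},\qquad h_i(t):=-\varphi_i'(t)/\varphi_i(t).
$$

Since $-\log e_i$ is standard Gumbel, MaskGIT is the race with $w_i=p_i^{1/\alpha}$, and the two definitions of $m_i$ then agree. The moment sampler is the race with token laws $p_iw_i/m_i$ and constant weights $m_i$. Unless a general race is specified, $w_i$ denotes the MaskGIT weight.

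**Proposition 1 (Exact law of a race).** *Under Setting 1, let $k<N$ and let $T$ be the time of the $(k+1)$-st ring. The density of $(J,\boldsymbol x_J,T)$ is*

$$
\rho(J,\boldsymbol x_J,t)=\prod_{j\in J}p_j(x_j)\bigl(1-e^{-tw_j(x_j)}\bigr)\prod_{j\notin J}\varphi_j(t)\sum_{j\notin J}h_j(t).\tag{2}
$$

*Given $(J,T)$, the tokens in $J$ are independent with laws $g_{j,T}$, where*

$$
g_{j,t}(x):=\frac{p_j(x)(1-e^{-tw_j(x)})}{1-\varphi_j(t)}.\tag{3}
$$

This standard computation is given in Appendix B.1.

As $t\to0$, the law $g_{j,t}$ tends to $p_j^\beta/m_j$. The moment sampler thus treats every clock as if it rang at time zero. Informally, the $\ell$-th ring occurs near time $\ell/M$, and ignoring this delay costs about $(\ell/M)^2$ in KL divergence. Summing over $\ell\le k$ suggests the following result.

**Theorem 2 (Moment sampler approximates MaskGIT when $N\gg k^{3/2}$).** *Let $k\in[N]$ and $\alpha>0$, and let $M_*\ge(N-k+1)/K$ be the sum of the $N-k+1$ smallest $m_i$. Then*

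$$
D_{\rm KL}(p_{\rm moment}\,\Vert\,p_{\rm MaskGIT})\le\binom{k+2}{3}\frac1{M_*^2},
$$

*and*

$$
d_{\rm TV}(p_{\rm moment},p_{\rm MaskGIT})\le\frac{k^{3/2}}{M}\le\frac{k^{3/2}|\mathcal S|^{1/\alpha}}{N}.
$$

The proof is in Appendix B.2. With $b=k^2K/N$, the bound (1) is at least $5\sqrt b$, whereas ours is $b/\sqrt k$.

The difference matters at practical sizes. Take $N=1024$, $|\mathcal S|=50257$ and $\alpha=6$, as in the language experiments of Hayakawa et al. (2026). Then (1) exceeds $1$ for every $k$. Our KL bound and Pinsker's inequality give total variation at most $0.019$ for $k=4$ and at most $0.13$ for $k=16$, whatever the predictions $p_i$.

## 4 Towards an optimal choose-then-sample algorithm

By Proposition 1, MaskGIT is a CTS algorithm apart from one random scalar $T$ shared by the tokens. In this section we replace $T$ by a deterministic time and show that the resulting error is unavoidable.

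### 4.1 Gated moment sampler

Let $k\le N-2$, and let $\tau>0$ be the unique solution of

$$
\sum_{i=1}^N\bigl(1-\varphi_i(\tau)\bigr)=k+1.\tag{4}
$$

The *gated moment sampler* is defined as follows:

- **(GM1)** Solve (4) and set $\lambda_i:=-\tau^{-1}\log\varphi_i(\tau)$.
- **(GM2)** Select $J=\operatorname{argtop}k_i\{\log\lambda_i+\xi_i\}$.
- **(GM3)** Draw $x_j\sim g_{j,\tau}$ independently for $j\in J$.

Step (GM1) is a scalar monotone equation and needs no further network evaluation. Formally sending $\tau\to0$ recovers the moment sampler. The token law in (GM3) is the finite-gate law of He et al. (2026), except that they calibrate the threshold to $k$. We use $k+1$ because the time in (2) is that of the first *rejected* clock.

**Theorem 3 (Gated moment sampler approximates MaskGIT when $N\gg k$).** *For $1\le k\le N-2$ and $\alpha>0$, we have $d_{\rm TV}(P_{\rm gated},P_{\rm MaskGIT})\le7\tau^2$ and*

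$$
d_{\rm TV}(P_{\rm gated},P_{\rm MaskGIT})\le11\left(\frac{k+1}{M}\right)^2\le11\left(\frac{(k+1)|\mathcal S|^{1/\alpha}}{N}\right)^2.
$$

The proof is in Appendix A. Since the sampler computes $\tau$, it can certify its own error in each round.

The bound concerns all $k$ positions and tokens jointly, yet it depends on $k$ and $N$ essentially only through $k/N$. When each round unmasks $k$ tokens, $N/k$ is the number of remaining rounds. The error is then quadratic in the reciprocal of that number, however large $k$ is.

### 4.2 Why these rates cannot be improved

**Theorem 4 (Lower bounds).** *For every $\alpha>0$ there is $c_\alpha>0$ with the following property. Whenever $|\mathcal S|\ge2$ and $1\le k\le N/4$, there are $p_1,\dots,p_N$ such that:*

*(a) The output law $Q$ of every temperature CTS algorithm satisfies*

$$
d_{\rm TV}(Q,P_{\rm MaskGIT})\ge c_\alpha\min\{1,\;k^{3/2}K/N\}.
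$$

*(b) If $k\ge2$, the output law $Q$ of every CTS algorithm satisfies*

$$
d_{\rm TV}(Q,P_{\rm MaskGIT})\ge c_\alpha\min\{1,\;(kK/N)^2\}.
$$

The proof is in Appendix B.5. Theorems 2 and 3 are therefore sharp in $N$, $k$ and $|\mathcal S|$ simultaneously.

The two parts reflect different obstructions. In (a), the laws $g_{j,T}$ correspond to different temperatures at different positions, and no index selection can compensate. In (b), the fluctuation of $T$ correlates the tokens even after $J$ is known. The condition $k\ge2$ is necessary in (b), since every sampler with $k=1$ is a CTS algorithm.

### 4.3 Many rounds

Consider a sequence whose length $D$ is a multiple of $k$. Each round unmasks $k$ positions at a fixed temperature $\alpha$. The predictions may be arbitrary functions of the current partially masked sequence.

**Corollary 5 (Error independent of the sequence length).** *Let $r\ge2$, and replace MaskGIT by another sampler in all but the last $r$ rounds. The law of the generated sequence changes in total variation by at most*

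- *$K\sqrt{k/r}$ for the moment sampler;*
- *$44K^2/r$ for the gated moment sampler.*

The proof is in Appendix B.6. Summing (1) over the same rounds gives a bound that grows with $D$. Here neither bound depends on $D$, and the second does not depend on $k$ either.

## 5 Related work

**Analyses of confidence-based unmasking.** The moment sampler, the CTS formulation and the bound (1) are due to Hayakawa et al. (2026). To our knowledge, (1) was the best available total variation bound for this approximation.

He et al. (2026) derive the finite-gate law from a fixed-threshold approximation, compare it with Monte Carlo estimates, and bound the entropy of a retained token. They also note that tokens can remain dependent given the selected set. Theorem 3 supplies an index rule and a joint error bound for this type of approximation, and Theorem 4(b) quantifies the dependence. Olausson et al. (2026) study separate temperatures for tokens and positions, and Che et al. (2026) analyze how confidence-based selection changes the odds between tokens.

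**Size-biased permutations.** When all $p_i$ coincide, a race is a size-biased permutation of i.i.d. weights. Pitman & Tran (2015, Proposition 7) give the conditional independence of the weights given the clocks in that case.

Conchon-Kerjan & Goldschmidt (2023) compare such a permutation with i.i.d. size-biased variables through a change of measure. Under a finite third moment, it has a nontrivial limit after order $N^{2/3}$ steps. The exponent $2/3$ thus has a precedent in the asymptotic i.i.d. setting. Theorem 2 is a finite-sample bound for arbitrary $p_i$.

**Sampling without replacement.** For deterministic weights, inclusion probabilities of the form $1-e^{-\tau w}$ go back to Rosén (1972). Comparing a sampling design with conditional Poisson sampling is a method of Hájek (1964), applied to successive sampling by Berger (1998). Proposition 6 below follows this idea, with token-dependent random weights and a pointwise second-order bound. Proposition 7 adds a correction term to a known comparison between ultra-log-concave and Poisson probabilities at an integer mean (Jakimiuk et al., 2024).

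## 6 Conclusion

We determined the worst-case cost of turning MaskGIT into a CTS algorithm. It is of order $k^{3/2}K/N$ when tokens are drawn at a common temperature, and of order $(kK/N)^2$ in general. The moment sampler and its gated version attain these rates.

The constants in our upper bounds are absolute, but those in the lower bounds depend on $\alpha$. The optimal dependence on $\alpha$ remains open, which matters for schedules that anneal $\alpha$ to zero. Our results measure closeness to MaskGIT and make no claim about sample quality.

## Appendix A. Strategy for the proof of Theorem 3

We show that the output of any race is determined, up to an error $O(\tau^2)$, by the law of its state at the single time $\tau$.

Consider a general race with $k\le N-2$, and define $\tau$ by (4). Put

$$
n:=k+1,\qquad \pi_i:=1-\varphi_i(\tau),\qquad o_i:=\frac{\pi_i}{1-\pi_i}.
$$

The clocks that have rung by time $\tau$, together with their tokens, have the law

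$$
\mu(J,\boldsymbol x_J):=\prod_{j\in J}p_j(x_j)\bigl(1-e^{-\tau w_j(x_j)}\bigr)\prod_{j\notin J}(1-\pi_j),\qquad J\subset[N].
$$

Their number $B$ is a sum of independent Bernoulli$(\pi_i)$ variables and has mean $n$. Condition $\mu$ on $B=n$ and delete one of the $n$ positions uniformly at random. This gives the probability distribution

$$
\nu(J,\boldsymbol x_J):=\frac{\mu(J,\boldsymbol x_J)\,O_J}{n\,\mathbb P(B=n)},\qquad O_J:=\sum_{j\notin J}o_j,\qquad|J|=k.\tag{5}
$$

**Proposition 6.** *Under Setting 1, if $k\le N-2$ and $\tau\le2/5$, the output law $P$ satisfies $P\ge e^{-7\tau^2}\nu$ pointwise.*

Its proof, in Appendix B.4, relies on the following estimate of the denominator in (5), proved in Appendix B.3.

**Proposition 7.** *Let $B$ be a sum of $N$ independent Bernoulli$(\pi_i)$ variables, where $0<\pi_i\le\tau<1$ and $\sum_i\pi_i=n$ is an integer. Put $s:=\sum_i\pi_i^2$ and $a_n:=e^{-n}n^n/n!$. Then*

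$$
\log\frac{\mathbb P(B=n)}{a_n}\ge\frac{s}{2n}-2\tau^2.
$$

*Proof of Theorem 3.* Since $e^{-\tau}\le\varphi_i(\tau)<1$, we have $\lambda_i\in(0,1]$. The gated moment sampler is therefore the race with token laws $g_{i,\tau}$ and constant weights $\lambda_i$. In that race, clock $i$ rings by time $\tau$ and carries token $x$ with probability

$$
g_{i,\tau}(x)\bigl(1-e^{-\tau\lambda_i}\bigr)=g_{i,\tau}(x)\,\pi_i=p_i(x)\bigl(1-e^{-\tau w_i(x)}\bigr).
$$

Hence it has the same $\tau$, $\mu$ and $\nu$ as MaskGIT.

If $\tau\le2/5$, both output laws dominate $e^{-7\tau^2}\nu$ by Proposition 6. Their distance is then at most $1-e^{-7\tau^2}\le7\tau^2$. If $\tau>2/5$, then $7\tau^2>1$ and the bound is trivial.

For the second bound, let $t_0:=5(k+1)/(4M)$, so that $7t_0^2\le11((k+1)/M)^2$. We may again assume $t_0\le2/5$. For $z\in[0,2/5]$ we have $1-e^{-z}\ge z(1-z/2)\ge4z/5$. Therefore $\sum_i(1-\varphi_i(t_0))\ge4t_0M/5=k+1$, which gives $\tau\le t_0$. ∎

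## Appendix B. Proofs

### B.1 Proof of Proposition 1

The event $\{J,\boldsymbol x_J,T\in dt\}$ is the intersection of two independent events. The first is that each $j\in J$ carries $x_j$ and rings before $t$. Its probability is the first product in (2). The second is that the earliest clock outside $J$ rings in $dt$. That ring time has survival function $\prod_{j\notin J}\varphi_j(t)$, and so its density is the remaining factor of (2). For fixed $J$ and $t$, normalizing (2) in $\boldsymbol x_J$ gives $\prod_{j\in J}g_{j,t}(x_j)$. ∎

### B.2 Proof of Theorem 2

We compare the two races with their first $k$ ring times $t_1<\dots<t_k$ included in the output. By data processing, it suffices to bound the KL divergence between these enlarged outputs.

**Step 1: One ring.** Condition on the indices, tokens and times of the first $\ell-1$ rings. Let $s=t_{\ell-1}$, with $t_0=0$. Let $A$ be the set of remaining positions and $M_A:=\sum_{j\in A}m_j$. For $i\in A$ and $t>s$, the next index, token and time $(i,x,t)$ have the densities

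$$
\text{moment: }\ p_i(x)w_i(x)\,e^{-(t-s)M_A},\qquad
\text{MaskGIT: }\ p_i(x)w_i(x)\,\frac{e^{-tw_i(x)}}{\varphi_i(t)}\prod_{j\in A}\frac{\varphi_j(t)}{\varphi_j(s)}.
$$

The logarithm of the first divided by the second is

$$
tw_i(x)+\log\varphi_i(t)+\int_s^t\sum_{j\in A}\bigl(h_j(u)-m_j\bigr)\,du.
$$

Under the moment sampler, $(i,x)$ has law $p_i(x)w_i(x)/M_A$ and is independent of $t-s\sim{\rm Exp}(M_A)$. For bounded measurable $\chi$, Fubini's theorem gives $\mathbb E\int_s^t\chi(u)\,du=\mathbb E\chi(t)/M_A$. The conditional KL divergence therefore equals

$$
\frac1{M_A}\sum_{j\in A}\mathbb E f_j(t),\qquad f_j(t):=t\,\mathbb E[W_j^2]+m_j\log\varphi_j(t)+h_j(t)-m_j.\tag{6}
$$

**Step 2: Bounding $f_j$.** Drop the index $j$. We have

$$
h'=h^2-\mathbb E[W^2e^{-tW}]/\varphi.
$$

This is minus the variance of $W$ under the law tilted by $e^{-tW}$, so $0\le h\le h(0)=m$. Using $\varphi\le1$ and $W\le 1$, we obtain

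$$
f'(t)=\mathbb E[W^2]-\frac{\mathbb E[W^2e^{-tW}]}{\varphi(t)}-h(t)\bigl(m-h(t)\bigr)\le\mathbb E\bigl[W^2(1-e^{-tW})\bigr]\le tm.
$$

As $f(0)=0$, it follows that $f(t)\le mt^2/2$. Thus (6) is at most $\frac12\mathbb E t^2$.

**Step 3: Summing over rings.** Under the moment sampler, each of the first $k$ gaps is conditionally exponential with rate at least $M_*$. Hence $M_*t_\ell$ is stochastically dominated by a sum of $\ell$ independent ${\rm Exp}(1)$ variables, and $\mathbb Et_\ell^2\le\ell(\ell+1)/M_*^2$. The chain rule gives

$$
D_{\rm KL}(p_{\rm moment}\,\Vert\,p_{\rm MaskGIT})\le\sum_{\ell=1}^k\frac{\ell(\ell+1)}{2M_*^2}=\binom{k+2}3\frac1{M_*^2}.
$$

Finally, we apply Pinsker's inequality $d_{\rm TV}\le\sqrt{D_{\rm KL}/2}$. For $k=1$ it gives $d_{\rm TV}\le1/(\sqrt2M)$. For $k\ge2$, we may assume $M>k^{3/2}$, since the claim is otherwise trivial. Then $M>2(k-1)$, so $M_*\ge M-(k-1)\ge M/2$. As $\binom{k+2}3\le k^3/2$, we obtain $d_{\rm TV}\le k^{3/2}/(2M_*)\le k^{3/2}/M$. ∎

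### B.3 Proof of Proposition 7

Order the odds $o_i=\pi_i/(1-\pi_i)$ decreasingly. Put $O:=\sum_io_i$ and $G(z):=\prod_i(1+o_iz)$. Note that $n\le O\le n/(1-\tau)$ and $s\le\tau n$. For $0\le j\le N$, define

$$
f(j):=\frac{\mathbb P(B=j)}{e^{-n}n^j/j!}.
$$

Then $f(j)$ is a constant multiple of $G^{(j)}(0)/n^j$.

By Rolle's theorem, the roots of successive derivatives of $G$ interlace. Hence

$$
G^{(j)}(z)=G^{(j)}(0)\prod_{i=1}^{N-j}(1+o_{i,j}z),\qquad o_{i+j}\le o_{i,j}\le o_i.
$$

In particular, $\sum_io_{i,j}\le O$ and $\sum_io_{i,j}^2\ge\sum_{i>j}\pi_i^2\ge s-j\tau^2$. For $0\le j\le N-2$, this gives

$$
\log\frac{f(j)f(j+2)}{f(j+1)^2}=\log\left(1-\frac{\sum_io_{i,j}^2}{(\sum_io_{i,j})^2}\right)\le-\frac{s-j\tau^2}{O^2}.
$$

The second forward differences of $\binom j2$ and $\binom j3$ are $1$ and $j$. Therefore

$$
j\longmapsto\log f(j)+\frac1{O^2}\left(s\binom j2-\tau^2\binom j3\right)
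$$

is concave on $\{0,\dots,N\}$.

We apply Jensen's inequality to this function at $\mathbb EB=n$. The term $\mathbb E\log f(B)$ is a KL divergence, so it is nonnegative. Moreover,

$$
\mathbb E\binom B2-\binom n2=\frac{n-s}2,\qquad\mathbb E\binom B3-\binom n3\le\frac{n^3}6-\binom n3\le\frac{n^2}2.
$$

Consequently,

$$
\log f(n)\ge\frac{s(n-s)-\tau^2n^2}{2O^2}\ge\frac s{2n}(1-\tau)^3-\frac{\tau^2}2\ge\frac s{2n}-2\tau^2.\qquad∎
$$

### B.4 Proof of Proposition 6

Fix an outcome $(J,\boldsymbol x_J)$ of positive probability and omit it from the arguments of $P$, $\mu$, $\nu$ and $\rho$. Let $s$ and $a_n$ be as in Proposition 7. Define

$$
v_j:=\operatorname{Var}W_j,\qquad M:=\sum_jm_j,\qquad M_J:=\sum_{j\notin J}m_j,\qquad\theta:=\frac1{M_J}\sum_{j\notin J}v_j.
$$

As $v_j\le m_j$, we have $\theta\in[0,1]$. Also $\pi_j\le\tau m_j\le\tau$, so $k<n\le\tau M$ and $M_J\ge M-k\ge(1-\tau)M$. It follows that

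$$
\tau M_J\ge(1-\tau)n,\qquad s\le\tau n.\tag{7}
$$

**Step 1: A variational bound.** Let $U$ have the gamma distribution with shape $n$ and mean $\tau$. Its density is

$$
\psi(t)=\frac{na_n}\tau\,(t/\tau)^k\,e^{n-nt/\tau}.
$$

Since $P=\mathbb E[\rho(U)/\psi(U)]$, Jensen's inequality and (2) give

$$
\log\frac P\mu\ge\log\frac\tau{na_n}+{\rm I}+{\rm II}+{\rm III},\tag{8}
$$

where

$$
{\rm I}:=\sum_{j\in J}\mathbb E\log\frac{(1-e^{-Uw_j(x_j)})/U}{(1-e^{-\tau w_j(x_j)})/\tau},\qquad
{\rm II}:=\sum_{j\notin J}\mathbb E\log\frac{\varphi_j(U)}{\varphi_j(\tau)},\qquad
{\rm III}:=\mathbb E\log\sum_{j\notin J}h_j(U).
$$

**Step 2: The three terms.** The function $t\mapsto(1-e^{-tw})/t=\int_0^we^{-tu}\,du$ is log-convex. Hence ${\rm I}\ge0$.

For II, note that $(\log\varphi_j)''(t)$ is the variance of $W_j$ under the tilted law. That law has density $e^{-tW_j}/\varphi_j(t)\ge e^{-t}$ with respect to the original one, so this variance is at least $e^{-t}v_j$. Thus $\log\varphi_j(t)-v_je^{-t}$ is convex, and

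$$
{\rm II}\ge\theta M_J\bigl(\mathbb Ee^{-U}-e^{-\tau}\bigr).
$$

We have $\mathbb Ee^{-U}=(1+\tau/n)^{-n}$. Using $\log(1+x)\le x-x^2/2+x^3/3$ and $n\ge2$, we get

$$
\mathbb Ee^{-U}-e^{-\tau}\ge e^{-\tau}\,\frac{\tau^2}{2n}\left(1-\frac\tau3\right).
$$

Together with (7) and $e^{-\tau}\ge1-\tau$, this yields

$$
{\rm II}\ge\frac{\theta\tau}2(1-\tau)^2\left(1-\frac\tau3\right)\ge\frac{\theta\tau}2-\frac76\tau^2.
$$

For III, Jensen's inequality under the size-biased law of $W_j$ gives

$$
\mathbb E[W_je^{-tW_j}]\ge m_j\exp\bigl(-t(m_j+v_j/m_j)\bigr).
$$

Hoeffding's lemma for $W_j\in[0,1]$ gives $\varphi_j(t)\le\exp(-tm_j+t^2/8)$. Hence $h_j(t)\ge m_j\exp(-tv_j/m_j-t^2/8)$. Applying Jensen's inequality with weights $m_j/M_J$, we obtain

$$
\sum_{j\notin J}h_j(t)\ge M_J\exp(-\theta t-t^2/8).
$$

Since $\mathbb EU^2=\tau^2(1+1/n)\le3\tau^2/2$, it follows that ${\rm III}\ge\log M_J-\theta\tau-\frac3{16}\tau^2$.

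Substituting the three bounds into (8) gives

$$
\log\frac P\mu\ge\log\frac{\tau M_J}{na_n}-\frac{\theta\tau}2-\frac32\tau^2.\tag{9}
$$

**Step 3: The odds.** Taylor's theorem gives

$$
\pi_j\le\tau m_j-\frac{\tau^2}2(v_j+m_j^2)+\frac{\tau^3}6m_j.
$$

Moreover, $\pi_j^2/2\le\tau^2m_j^2/2$, and $\pi_j^3/(1-\pi_j)\le\frac53\tau^3m_j$ because $\tau\le2/5$. Therefore

$$
o_j=\pi_j+\pi_j^2+\frac{\pi_j^3}{1-\pi_j}\le\tau m_j-\frac{\tau^2v_j}2+\frac{\pi_j^2}2+2\tau^3m_j.
$$

Sum over $j\notin J$ and use $\log y\le y-1$. By (7),

$$
\log\frac{O_J}{\tau M_J}\le-\frac{\theta\tau}2+\frac s{2(1-\tau)n}+2\tau^2\le-\frac{\theta\tau}2+\frac s{2n}+3\tau^2.\tag{10}
$$

**Step 4: Cancellation.** Combining (5), (9), (10) and Proposition 7, we obtain

$$
\log\frac P\nu\ge\log\frac{\tau M_J}{O_J}+\log\frac{\mathbb P(B=n)}{a_n}-\frac{\theta\tau}2-\frac32\tau^2\ge-\left(3+2+\frac32\right)\tau^2\ge-7\tau^2.
$$

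The first-order terms $\theta\tau/2$ and $s/(2n)$ both cancel. ∎

### B.5 Proof of Theorem 4

We first construct a test for binomial parameters.

**Lemma 8.** *For an integer $r\ge1$ and $v\in[0,1]$, there is $f:\mathbb Z\to[0,1]$ such that $F(u):=\mathbb Ef({\rm Bin}(r,u))$ is nondecreasing and, for all $u\in[0,1]$,*

$$
\tfrac17\min\{1,\sqrt r\,|u-v|\}\le|F(u)-F(v)|\le\min\{1,\sqrt r\,|u-v|\}.
$$

*Proof.* Let $\mathcal I$ be the set of integers within distance $2\sqrt r$ of $(r-1)v$, so that $3\sqrt r\le|\mathcal I|\le5\sqrt r$. Set $f(x):=|\{j\in\mathcal I:j<x\}|/|\mathcal I|$. Then

$$
F'(u)=\frac r{|\mathcal I|}\,\mathbb P\bigl({\rm Bin}(r-1,u)\in\mathcal I\bigr)\in[0,\sqrt r].
$$

If $|u-v|\le1/\sqrt r$, Chebyshev's inequality shows that this probability is at least $3/4$. In that range $F'(u)\ge3\sqrt r/20\ge\sqrt r/7$. Integrating proves the lemma. ∎

Below, $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change from line to line.

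**Step 1: The instance.** Let

$$
n:=\max\{2k,\lfloor N/(2K)\rfloor\},\qquad\epsilon:=k/n,\qquad\omega:=4^{-1/\alpha}.
$$

Then $2n\le N$, $N/K\le3n$, and

$$
\tfrac12\min\{1,kK/N\}\le\epsilon\le\tfrac12.\tag{11}
$$

We use three kinds of positions:

- $n$ positions of type A, with law $(3/4,1/4,0,\dots,0)$;
- $n$ positions of type B, with law $(1-\eta,\eta,0,\dots,0)$;
- $N-2n$ positions with the uniform law, whose weight is $1/K$.

The number $\eta\in(0,1/2)$ will be chosen in Step 5 and depends only on $\alpha$. We call the second token *rare*.

Before each of the first $k+1$ rings of MaskGIT, at least $n/2$ positions of each of the types A and B remain. The total remaining weight thus lies in $[\omega n/2,\,5n]$. Given all tokens and the earlier rings, each ring has type A with probability at least $\omega/10$, and type B with probability at least $\eta^{1/\alpha}/10$. The numbers $r_A,r_B$ of selected positions of the two types therefore satisfy

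$$
\mathbb Er_A\ge ck,\qquad\mathbb Er_B\ge ck,\qquad\mathbb E[r_A(r_A-1)]\ge ck(k-1).\tag{12}
$$

**Step 2: The law of $T$ given $J$.** Given all tokens and the order of the rings, the gaps are independent exponentials. Thus $T=\sum_{\ell=1}^{k+1}e'_\ell/R_\ell$, where $R_\ell$ is the remaining weight and the $e'_\ell$ are i.i.d. ${\rm Exp}(1)$, independent of the tokens and the order.

The sum $\Gamma:=\sum_\ell e'_\ell$ is independent of the proportions $e'_\ell/\Gamma$. Hence $T=\Gamma Z$, where $\Gamma\sim{\rm Gamma}(k+1,1)$ is independent of $(J,Z)$ and $1/(5n)\le Z\le2/(\omega n)$. We have $\mathbb E\Gamma=k+1\le2k$ and $\mathbb E\Gamma^{-1}=1/k$. By Markov's inequality for $\Gamma^{-1}$,

$$
\mathbb P(T\le x\epsilon\mid J)\le5x\quad(x>0),\qquad\mathbb E[T\mid J]\le4\epsilon/\omega.\tag{13}
$$

These bounds do not depend on $\eta$.

**Step 3: The tokens given $J$.** By Proposition 1, given $(J,T)$, a selected position of type A or B carries the rare token with probability $u_A(T)$ or $u_B(T)$, independently across positions. With $q=1/4$ or $q=\eta$ respectively,

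$$
\frac{u(t)}{1-u(t)}=\frac q{1-q}\cdot\frac{1-e^{-tw_0}}{1-e^{-tw_1}},\qquad w_0:=q^{1/\alpha}<w_1:=(1-q)^{1/\alpha}.\tag{14}
$$

At $t=0$, these odds extend continuously to $(q/(1-q))^\beta$. Their logarithmic derivative is

$$
\frac{w_0}{e^{tw_0}-1}-\frac{w_1}{e^{tw_1}-1}>0,
$$

which tends to $(w_1-w_0)/2>0$ as $t\to0$. So $u_A$ is increasing. By compactness, both $u_A$ and its log-odds have derivatives in $[c,C]$ on $[0,8/\omega]$.

Let $Q$ be the law of a CTS algorithm. Write $\Delta_J$ for the total variation distance between its token law given $J$ and that of MaskGIT. For a set $J$ that $Q$ never selects, use any product law of the permitted form. Replacing the law of $J$ in $Q$ by its law under MaskGIT changes $Q$ by at most $d_{\rm TV}(Q,P_{\rm MaskGIT})$. The triangle inequality then gives

$$
\mathbb E\Delta_J\le2\,d_{\rm TV}(Q,P_{\rm MaskGIT}),\tag{15}
$$

where $J$ is drawn by MaskGIT.

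**Step 4: Part (a) for large $\gamma$.** With exponent $\gamma$, the rare token has odds $(q/(1-q))^\gamma$. Let $\delta\in(0,1/20]$ and $v:=u_A(\delta\epsilon)$. Define $\gamma_0$ by $3^{-\gamma_0}=v/(1-v)$.

Suppose $\gamma\ge\gamma_0$. Under $Q$, the rare token then has probability at most $v$ at positions of type A. Fix $J$ with $r:=r_A\ge1$. Apply Lemma 8 to the number of rare tokens at these $r$ positions to obtain

$$
\Delta_J\ge\mathbb E\bigl[F(u_A(T))-F(v)\mid J\bigr].
$$

We bound the integrand using (13):

- The event $T>\epsilon/10$ has conditional probability at least $1/2$. On it, the integrand is at least $c\min\{1,\sqrt r\epsilon\}$.
- The event $T<\delta\epsilon$ has conditional probability at most $5\delta$. On it, the integrand is at least $-C\min\{1,\sqrt r\epsilon\}$.
- Elsewhere, the integrand is nonnegative.

These constants depend on neither $\delta$ nor $\eta$. Fixing $\delta=\delta(\alpha)$ small enough, we get

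$$
\Delta_J\ge c\min\{1,\sqrt{r_A}\,\epsilon\}.\tag{16}
$$

Step 3 also gives $\beta-\gamma_0\ge c_1\epsilon$, for some $c_1=c_1(\alpha)>0$ independent of $\eta$.

**Step 5: Part (a) for small $\gamma$.** Choose $\eta$ so that $z:=\eta/(1-\eta)$ satisfies $\log(1/z)=112/(\omega c_1)$. Put

$$
t_*:=\frac{112\,\epsilon}\omega,\qquad\sigma(t):=\frac{z^\beta(1+t)}{1+z^\beta(1+t)},\qquad v:=\sigma(t_*),\qquad d:=t_*\sigma'(t_*).
$$

The function $\sigma$ is increasing and concave, so $d\ge t_*\sigma'(112/\omega)\ge c\epsilon$.

Suppose $\gamma<\gamma_0$. Then $z^\gamma\ge z^\beta e^{t_*}\ge z^\beta(1+t_*)$. Under $Q$, the rare token therefore has probability at least $v$ at positions of type B.

For MaskGIT, apply $y/(1+y)\le1-e^{-y}\le y$ in (14). Together with concavity, this gives

$$
u_B(t)\le\sigma(t)\le v+d\,(t/t_*-1).
$$

Fix $J$ with $r:=r_B\ge1$, and take $F$ from Lemma 8 for this $r$ and $v$. Considering separately $t\le t_*/2$, $t_*/2<t\le t_*$ and $t>t_*$, we find

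$$
F(v)-F(u_B(t))\ge\min\{1,\sqrt r\,d\}\left(\frac1{14}\mathbf 1\{t\le t_*/2\}-\frac t{t_*}\right).
$$

By (13), $\mathbb E[T/t_*\mid J]\le1/28$, and hence $\mathbb P(T\le t_*/2\mid J)\ge13/14$. It follows that

$$
\Delta_J\ge\mathbb E\bigl[F(v)-F(u_B(T))\mid J\bigr]\ge\left(\frac{13}{196}-\frac1{28}\right)\min\{1,\sqrt r\,d\}\ge c\min\{1,\sqrt{r_B}\,\epsilon\}.\tag{17}
$$

For $0\le r\le k$, we have $\min\{1,\sqrt r\epsilon\}\ge(r/k)\min\{1,\sqrt k\epsilon\}$. Averaging (16) or (17) over $J$ and using (12) gives $\mathbb E\Delta_J\ge c\min\{1,\sqrt k\epsilon\}$ for every $\gamma$. Part (a) now follows from (11) and (15).

**Step 6: Part (b).** Fix $J$ with $r:=\lfloor r_A/2\rfloor\ge1$. Let $t_-<t_+$ be the lower and upper quartiles of $T$ given $J$. By (13) and Markov's inequality,

$$
t_-\ge\epsilon/20,\qquad t_+\le16\epsilon/\omega\le8/\omega.
$$

By Stirling's bound, the density of $\log\Gamma$ is at most

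$$
\frac{(k+1)^{k+1}e^{-(k+1)}}{k!}\le\sqrt{\frac{k+1}{2\pi}}\le\sqrt k.
$$

Since $\Gamma$ is independent of $(J,Z)$, the same bound holds for the density of $\log T$ given $J$. Hence $\log(t_+/t_-)\ge1/(2\sqrt k)$, and so $t_+-t_-\ge\epsilon/(40\sqrt k)$. Step 3 then yields

$$
u_A(t_+)-u_A(t_-)\ge c\epsilon/\sqrt k.
$$

Take $f$ and $F$ from Lemma 8 with $v=u_A(t_-)$. Choose two disjoint groups of $r$ positions of type A in $J$, and let $X,X'$ count their rare tokens. Under MaskGIT, these counts are i.i.d. given $(J,T)$. Therefore

$$
\operatorname{Cov}\bigl(f(X),f(X')\mid J\bigr)=\operatorname{Var}\bigl(F(u_A(T))\mid J\bigr)\ge\frac1{16}\bigl(F(u_A(t_+))-F(u_A(t_-))\bigr)^2\ge\frac{cr\epsilon^2}k.
$$

The first inequality comes from writing the variance as half the mean squared difference of two independent copies. With probability $1/8$, one copy of $T$ lies below $t_-$ and the other above $t_+$.

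Under any CTS algorithm, this covariance is zero. The covariance of two $[0,1]$-valued functions changes by at most three times the total variation distance between the underlying laws. Hence $\Delta_J\ge c\lfloor r_A/2\rfloor\epsilon^2/k$ for every $J$.

Finally, $\lfloor r_A/2\rfloor\ge r_A(r_A-1)/(2k)$. For $k\ge2$, (12) thus gives $\mathbb E\Delta_J\ge c\epsilon^2$. Part (b) follows from (11) and (15). ∎

### B.6 Proof of Corollary 5

Each replaced round has $N=jk$ masked positions for a different $j\ge r+1$. The last $r$ rounds apply the same Markov kernels in both procedures, so they cannot increase the distance.

For the moment sampler, $\binom{k+2}3\le k^3$ and $M_*\ge(j-1)k/K$. By Theorem 2, round $j$ has KL divergence at most $kK^2/(j-1)^2$ from every state. The chain rule bounds the total by

$$
kK^2\sum_{i\ge r}i^{-2}\le\frac{2kK^2}r,
$$

and Pinsker's inequality gives the first claim.

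For the gated moment sampler, $N\ge3k\ge k+2$, so Theorem 3 applies. It bounds the error of round $j$ by $44K^2/j^2$ from every state. Couple the two procedures optimally in each round until they first differ. The probability that they ever differ is at most $44K^2\sum_{j>r}j^{-2}\le44K^2/r$. ∎
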